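\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf E}

\begin{document}

\title[Variance and memory in inverse regression]{Variance and Memory in the Estimation of Linear Functionals in Inverse Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The usual estimator of a linear functional in inverse regression is a running average. It is inefficient for nonnormal errors, and its known improvement relies on an estimate of the whole regression function. We determine the asymptotic minimax risk of estimators that read $n$ observations once and keep $n^a$ bits, $0<a<1$. The design is uniform on $[0,1]^d$, the observed regression function ranges over a H\"older class of order $\beta$, and the functional lies in the range of the adjoint operator. The error density $\psi$ is known, with finite variance and bounded ratios $\psi^{(j)}/\psi$. Outside a discrete set of exponents $a$, the minimax constant is a Bhattacharyya bound whose order is an explicit function of $a$ and $\beta/d$. If $\beta\ge d/2$, every $a>0$ permits asymptotic efficiency. If $\beta<d/2$ and the errors are logistic, no estimator with $n^{o(1)}$ bits improves on the least squares variance uniformly over the class.
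\end{abstract}

\maketitle

\section{\textbf{Introduction}}

A linear functional of an indirectly observed regression function can often be estimated at the rate $\sqrt n$ by a simple average. This paper is concerned with the storage that is needed to do better than that average. We consider estimators that see each observation once and retain a limited number of bits, and we determine how their smallest asymptotic variance depends on this number.

For an indirectly sampled density, van Rooij \emph{et al.} (1999) found that a linear estimator is already asymptotically efficient (AE). Regression behaves differently. Klaassen \emph{et al.} (2001) showed that the usual estimator is not AE for nonnormal errors, and Klaassen \emph{et al.} (2002) repaired it by a one-step correction. As they point out, the correction requires an estimator of the entire regression function. One running sum is thus replaced by a growing list of Fourier coefficients. In parametric models efficiency can be attained recursively (Fabian (1978)), so one may ask whether this cost is unavoidable, and what can be obtained for a part of it.

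Let the functional be $\int\gamma g$, where $g$ is the observed regression function and has H\"older smoothness $\beta$ on $[0,1]^d$. For $b=\beta/d<1/2$ put
\begin{equation}
\Phi_q(a)=a+\sum_{l=1}^q\min\Big\{1,\ \frac{(1+2b)\,a}{(1-2b)^l}\Big\},\qquad q=1,2,\dots, \tag{1.1}
\end{equation}
and for $b\ge 1/2$ put $\Phi_q(a)=a+q$. We assume a uniform design and a known, smooth error density; see Section 2. Suppose that $0<a<1$ and that no $\Phi_q(a)$ equals $1/(2b)$. We prove that $n$ times the minimax mean squared error with $n^a$ bits converges to
\begin{equation}
B_J\|\gamma\|^2,\qquad J=\min\{q\ge1:\ \Phi_q(a)>1/(2b)\}. \tag{1.2}
\end{equation}
Here $B_J$ is the bound of order $J$ of Bhattacharyya (1946) for one observation from the location family of the errors. The first of these bounds is the inverse Fisher information, and none exceeds the error variance.

Without a restriction on memory, Bickel \& Ritov (1988) and Ritov \& Bickel (1990) showed that information bounds can be unattainable when smoothness is lacking. Higher order corrections for rough functions were developed by Kerkyacharian \& Picard (1996) and Robins \emph{et al.} (2008). Bhattacharyya scores have been used to reduce the effect of estimated nuisance parameters by Waterman \& Lindsay (1996) and Bonhomme \emph{et al.} (2026). Inference with limited memory is surveyed by Berg \emph{et al.} (2023). Closest to our subject are the results on uniformity testing of Diakonikolas \emph{et al.} (2019) and Canonne \& Yang (2023), on curve estimation of Quan \& Lin (2022), on normal means of Wu \emph{et al.} (2026), and on entropy in arXiv:2612.32352. These concern the order of magnitude of the risk, the memory, or the sample size. In our problem the rate is always $\sqrt n$, and memory governs the constant.

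The main difficulty is that the higher order bias terms couple different scales, which is the origin of the geometric progression in (1.1). On the coarser scales even a small memory can detect that $g$ has been perturbed, so the lower bound cannot rest on making the perturbations invisible. We show instead that the estimator cannot adjust its influence function to them, and apply this fact to one scale after another. The estimator is constructed in Section 3. Section 4 contains the main theorem and Section 5 the proof of its lower bound. Consequences for AE estimation are drawn in Section 6, and the conditions are discussed in Section 7.
\bigskip

\textbf{Example.}
Suppose that a Lipschitz function on the unit cube in $\mathbb R^3$ is observed directly, with standard logistic errors, and that its integral is to be estimated. Then $b=1/3$, and $\Phi_q(a)=3/2$ is solved by $a=1/(5\cdot3^{q-1}-3)$. With the values of $B_J$ computed in Section 6, the limit (1.2) equals
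\begin{equation}
3\ \text{ for } \tfrac1{12}<a<1,\qquad
\tfrac{115}{36}\ \text{ for } \tfrac1{132}<a<\tfrac1{12},\qquad
\tfrac{973}{300}\ \text{ for } \tfrac1{1212}<a<\tfrac1{132}, \tag{1.3}
\end{equation}
and so on. The first value is the information bound. As $a\downarrow0$ the values increase to the error variance $\pi^2/3$.

\section{\textbf{The model, the memory constraint, and assumptions}}

Let $\mathbf X=[0,1]^d$ and let $K:L^2(\nu)\to L^2(\mathbf X)$ be a bounded linear operator. We observe independent copies $Z_i=(X_i,Y_i)$, $i\le n$, of $Z=(X,Y)$, where
\begin{equation}
Y=(Kf)(X)+\varepsilon=g(X)+\varepsilon,\qquad f\in\mathcal F\subset L^2(\nu). \tag{2.1}
\end{equation}
The variable $X$ is uniform on $\mathbf X$ and independent of $\varepsilon$. The functional to be estimated is
\begin{equation}
\theta=\langle f,\varphi\rangle=\int\gamma g,\qquad \varphi=K^*\gamma,\quad 0\ne\gamma\in L^2(\mathbf X). \tag{2.2}
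\end{equation}
No smoothness or boundedness of $\gamma$ is required.

For $\beta>0$ let $\|g\|_\beta$ be the sum of the suprema of the derivatives of $g$ of order less than $\beta$ and the H\"older constants, with exponent $\beta-\lceil\beta\rceil+1$, of those of order $\lceil\beta\rceil-1$. We assume that, for some $g_*$ and some $L_0,L>0$,
\begin{equation}
g_*+\{h\in C_c^\infty((0,1)^d):\|h\|_\beta\le L_0\}\ \subset\ K\mathcal F\ \subset\ \{g:\|g\|_\beta\le L\}. \tag{2.3}
\end{equation}
The error density $\psi$ is known, positive, and infinitely differentiable, with
\begin{equation}
\E\varepsilon=0,\qquad \E\varepsilon^2=\sigma^2<\infty,\qquad
\Lambda_j=(-1)^j\psi^{(j)}/\psi\ \text{ bounded for every } j. \tag{2.4}
\end{equation}
Throughout, $b=\beta/d$, the sample size is sufficiently large, and $C$ denotes constants that do not depend on $n$ or $f$.

It follows from (2.4) that
\begin{equation}
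e^{-C|t|}\le\psi(y-t)/\psi(y)\le e^{C|t|},\qquad (\Lambda_j\psi)'=-\Lambda_{j+1}\psi, \tag{2.5}
\end{equation}
and that $\Lambda_j'=\Lambda_1\Lambda_j-\Lambda_{j+1}$ is bounded. For bounded $A$ and $|t|\le1$, Taylor's formula applied to $\psi$ gives
\begin{equation}
\E A(\varepsilon+t)=\sum_{j=0}^p\frac{t^j}{j!}\,\E A(\varepsilon)\Lambda_j(\varepsilon)+O(|t|^{p+1}). \tag{2.6}
\end{equation}
The functions $\Lambda_0=1,\Lambda_1,\dots$ are linearly independent, because the Fourier transform of $\psi$ does not vanish near $0$. For $j\ge1$, integration by parts yields $\E\Lambda_j(\varepsilon)=0$ and $\E\varepsilon\Lambda_j(\varepsilon)=1_{\{j=1\}}$.

Let $h_J=\sum_{j=1}^Jc_j\Lambda_j$ be the projection in $L^2(\psi)$ of the identity function onto the span of $\Lambda_1,\dots,\Lambda_J$. The Bhattacharyya bound of order $J$ is $B_J=\E h_J^2(\varepsilon)$, and we have
\begin{equation}
\E h_J(\varepsilon)\Lambda_j(\varepsilon)=1_{\{j=1\}}\quad(0\le j\le J),\qquad c_1=B_J. \tag{2.7}
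\end{equation}
With $I(\psi)=\E\Lambda_1^2(\varepsilon)$ it is clear that $1/I(\psi)=B_1\le B_2\le\dots\le\sigma^2$.

A \emph{one-pass estimator with $m$ bits} is a statistic of the form
\begin{equation}
T=G(S_n),\qquad S_i=F_i(S_{i-1},Z_i),\quad i=1,\dots,n, \tag{2.8}
\end{equation}
where $S_0$ is fixed and the states $S_i$ belong to a set with at most $2^m$ elements, $m\ge1$. The maps $F_i$ and $G$ are measurable and otherwise arbitrary. They may depend on $n$ and on all known parts of the model. We study
\begin{equation}
R_n(m)=\inf_T\,\sup_{f\in\mathcal F}\,n\,\E_f(T-\theta)^2, \tag{2.9}
\end{equation}
where the infimum is over all estimators (2.8).

\section{\textbf{Construction of a one-pass estimator}}

Fix $0<a<1$ and $J\ge1$ with $\Phi_J(a)>1/(2b)$. By continuity there are $a'\in(0,a)$ and an integer $M$ such that $\eta=(1-a')/(M+1)$ satisfies
\begin{equation}
a''=a'-2bJ\eta>0,\qquad \Phi_J(a'')-(J+1)\eta>1/(2b). \tag{3.1}
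\end{equation}
Put $y_l=a'+l\eta$ for $0\le l\le M+1$, so that $y_{M+1}=1$. For $l\le M$ divide $\mathbf X$ into $k_l$ congruent dyadic cubes, the cubes of level $l$, where $k_l$ is the largest power of $2^d$ not exceeding $n^{y_l}$. Let $\Pi_l$ be the orthogonal projection onto the functions that are polynomials of degree less than $\beta$ on each of these cubes. Its kernel vanishes unless both arguments lie in the same cube, and
\begin{equation}
|\Pi_l(x,x')|\le Ck_l,\qquad \|g-\Pi_lg\|_\infty\le Ck_l^{-b}. \tag{3.2}
\end{equation}
We first work with real registers and count bits in Section 3.4.
\medskip

\textbf{3.1. A one-step estimator and its bias.}
From the first $n_0=\lceil n/\log n\rceil$ observations compute
\[
g_0(x)=\frac1{n_0}\sum_{i\le n_0}\Pi_0(x,X_i)\,Y_i\,1\{|Y_i|\le n^{(1-a')/2}\}.
\]
The truncation causes a bias $O(n^{-(1-a')/2})$. Bernstein's inequality for the $O(k_0)$ coefficients shows that $\|g_0-\E g_0\|_\infty\le Cn^{-(1-a')/2}\log^2n$ with probability $1-O(n^{-2})$. With this probability, therefore, $\Delta=g-g_0$ satisfies
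\begin{equation}
\|\Delta\|_\infty\le n^{-\rho} \tag{3.3}
\end{equation}
for a constant $\rho>0$. Until Section 3.4 we argue conditionally on a $g_0$ that satisfies (3.3).

Fix an integer $p>J$ with $\rho(p+1)\ge1$, and let
\begin{equation}
T_0=\int\gamma g_0+\frac1{n-n_0}\sum_{i>n_0}\gamma(X_i)\,h_J(Y_i-g_0(X_i)). \tag{3.4}
\end{equation}
By (2.6) and (2.7) there are known constants $\kappa_j$ such that
\begin{equation}
\E T_0=\theta+\sum_{j=J+1}^p\kappa_j\int\gamma\Delta^j+O(n^{-1}),\qquad
n\,\mathbf{Var}\,T_0\le B_J\|\gamma\|^2+o(1). \tag{3.5}
\end{equation}
It remains to estimate the integrals in (3.5) with an error $o(n^{-1/2})$.
\medskip

\textbf{3.2. Expansion over the scales.}
Write $\Delta=D_0+\dots+D_{M+1}$, where
\[
D_0=\Pi_0\Delta,\qquad D_l=(\Pi_l-\Pi_{l-1})\Delta\quad(1\le l\le M),\qquad D_{M+1}=\Delta-\Pi_M\Delta.
\]
Put $\delta_0=n^{-\rho}$ and $\delta_l=n^{-b(y_l-\eta)}$ for $l\ge1$. Since $\Pi_lg_0=g_0$, (3.2) and (3.3) give
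\begin{equation}
\|D_l\|_\infty\le C\delta_l\quad(l\le M+1),\qquad \|\Delta-\Pi_l\Delta\|_\infty\le C\delta_l\quad(l\le M). \tag{3.6}
\end{equation}
Let $\Gamma(y)=\min\{2by,1-y\}$. We call the one-term sequence $(0)$ \emph{cheap}. We also call a sequence $1\le l_1\le\dots\le l_i\le M$ cheap if $i\le J$ and
\begin{equation}
y_{l_i}-\sum_{t\le i}\Gamma(y_{l_t})<a''. \tag{3.7}
\end{equation}

For $J<j\le p$ expand $\Delta^j$ by the multinomial formula into products $D_{l_1}\cdots D_{l_j}$ with $l_1\le\dots\le l_j$. Discard the products whose index sequence has no cheap initial segment. Group the others according to their shortest cheap initial segment $(l_1,\dots,l_i)$. Such a group consists of all nondecreasing continuations of the segment. With $l=l_i$, summation over the levels above $l$ shows that the group contributes to $\int\gamma\Delta^j$ the amount
\begin{equation}
\Theta=\int\gamma\,D_{l_1}\cdots D_{l_i}\,P, \tag{3.8}
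\end{equation}
where $P$ is a fixed homogeneous polynomial of degree $j-i\ge1$ in $D_l$ and $\Delta-\Pi_l\Delta$. In particular $\|P\|_\infty\le C\delta_l$. The number of groups does not depend on $n$.
\medskip

\textbf{3.3. Estimation of one group.}
We inspect the fine cubes a few at a time, in the manner of multilevel Monte Carlo (Giles (2008)). Products are estimated by products of independent estimators, as in Koltchinskii \& Li (2023). Put
\[
e_t^2=\delta_t^2+\frac{k_t}n,\qquad N=\Big\lfloor\frac{k_l}{4(p+2)k_0e_l^2}\Big\rfloor,
\]
and note that $e_t\to0$ for $t\le M$, so that $N\to\infty$.

Each cube $Q$ of level $0$ has its own registers and uses the first $\lfloor n/(2k_0)\rfloor$ observations that fall in $Q$ after time $n_0$. For the analysis we imagine the data sequence continued indefinitely. These subsamples are then i.i.d., and independent for different $Q$. Each is divided into \emph{visits} of $(p+2)N$ observations. Because $(p+2)N\le n/(4k_0)$, there are at least $ne_l^2/(Ck_l)$ visits.

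The first observation of a visit selects the cube $c\subset Q$ of level $l$ in which it falls. It is followed by $p+1$ windows of $N$ observations each. For $x\in Q$ and $t\le l$, any window provides the unbiased estimator
\begin{equation}
\frac1{k_0N}\sum_{\rm window}\Pi_t(x,X)\,(Y-g_0(X)) \tag{3.9}
\end{equation}
of $\Pi_t\Delta(x)$, with variance at most $Ck_t/(k_0N)\le Ce_l^2k_t/k_l$. Differences give unbiased estimators $\hat D_t(x)$ with the same variance bound. Only the restrictions to $c$ are stored, which takes a bounded number of registers.

The first $i$ windows give independent estimators $\hat D_{l_1},\dots,\hat D_{l_i}$. Since $\delta_l\le\delta_{l_t}$, they satisfy
\begin{equation}
\E\hat D_{l_t}^2(x)\le Ce_{l_t}^2. \tag{3.10}
\end{equation}
By (2.6) and linear independence there are $A_0,\dots,A_p$ in the span of $\Lambda_0,\dots,\Lambda_p$ with $\E A_u(\varepsilon+t)=t^u+O(|t|^{p+1})$. Expand $P$ into monomials in $\Delta$, $\Pi_l\Delta$ and $D_l$. In each monomial replace $\Delta^u$ by $A_u(y-g_0(x))$, and replace the other factors by their estimators from distinct windows among the next $j-i$. Call the result $\hat P(x,y)$. From the last window compute
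\begin{equation}
V=\frac{k_l}{k_0N}\sum_{\rm window}1\{X\in c\}\,\gamma(X)\,\hat D_{l_1}(X)\cdots\hat D_{l_i}(X)\,\hat P(X,Y). \tag{3.11}
\end{equation}
Let $\hat\Theta$ be the average of $V$ over all visits and all $Q$.

\begin{lemma}
We have $\E\hat\Theta=\Theta+O(n^{-1})$ and
\begin{equation}
n\,\mathbf{Var}\,\hat\Theta\le C\,\frac{k_l}{k_0}\,e_{l_1}^2\cdots e_{l_i}^2\to0. \tag{3.12}
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar P(x)=\int\hat P(x,y)\psi(y-g(x))\,dy$. By (3.3) and the choice of $p$ we have $\E\bar P(x)=P(x)+O(n^{-1})$, which gives the first assertion.

Each monomial of $\bar P(x)$ is a bounded multiple of a product of independent variables with bounded means and with variances at most $Ce_l^2$. As $|P|\le Ce_l$, it follows that $\E\bar P^2(x)\le Ce_l^2$. Moreover $\E\hat P^2(x,y)\le C$.

Given $c$ and the earlier windows, the mean of $V$ is the average over $c$ of $\gamma\hat D_{l_1}\cdots\hat D_{l_i}\bar P$. Its variance is at most $k_l/(k_0N)\le Ce_l^2$ times the mean of $(\gamma\hat D_{l_1}\cdots\hat D_{l_i}\hat P)^2$ for an observation in $c$. The cube $c$ is uniformly distributed and independent of the windows. Hence Jensen's inequality and (3.10) give
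\[
\E V^2\le Ce_l^2\,e_{l_1}^2\cdots e_{l_i}^2\;k_0\int_Q\gamma^2.
\]
Averaging over the independent visits and cubes proves the inequality in (3.12).

For the segment $(0)$ the bound is $Ce_0^2\to0$. For $t\ge1$ we have $e_t^2\le 2n^{2b\eta-\Gamma(y_t)}$, so for the other cheap segments the bound tends to $0$ by (3.1) and (3.7).
\end{proof}

\textbf{3.4. The estimator and its memory.}
All groups are processed simultaneously with $T_0$, on the same observations. Define
\begin{equation}
T=T_0-\sum_{j=J+1}^p\kappa_j\sum_{\text{groups of }\Delta^j}\hat\Theta, \tag{3.13}
\end{equation}
truncated to $[-L\|\gamma\|-1,\,L\|\gamma\|+1]$. We set $T=0$ if some $Q$ has not received its subsample by time $n$. By the Chernoff bound this has probability $O(n^{-2})$.

The computation uses $O(k_0)$ counters, labels of cubes, and real registers. The counters and labels depend on the design only. Outside an event of probability $O(n^{-2})$ all $|Y_i|$ and $|\gamma(X_i)|$ are at most $n^2$. The real registers come in four stages: the coefficients of $g_0$, the sums (3.9), the sums (3.11), and the totals. Each is a sum of at most $n$ terms, and each term is a function of the current observation and of registers from earlier stages, with size and Lipschitz constant at most $n^C$. Rounding every update to a multiple of $n^{-C'}$, with $C'$ large enough, thus changes $T$ by $O(n^{-1})$. In case of overflow we set $T=0$. Consequently $O(k_0\log n)=o(n^a)$ bits suffice.

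\section{\textbf{The main theorem}}

\begin{theorem}
Assume \textup{(2.1)--(2.4)}, and let $0<a<1$ and $J\ge1$.

\textup{(i)} If $\Phi_J(a)>1/(2b)$, then
\begin{equation}
\limsup_{n\to\infty}R_n(n^a)\le B_J\|\gamma\|^2. \tag{4.1}
\end{equation}
This bound is achieved by the estimator \textup{(3.13)}, for which $\sqrt n(T-\theta)\to_d\mathrm{Normal}(0,B_J\|\gamma\|^2)$ at every $f\in\mathcal F$.

\textup{(ii)} If $J=1$, or if $J\ge2$ and $\Phi_{J-1}(a)<1/(2b)$, then
\begin{equation}
\liminf_{n\to\infty}R_n(n^a)\ge B_J\|\gamma\|^2. \tag{4.2}
\end{equation}
In particular, if no $\Phi_q(a)$ equals $1/(2b)$, then $R_n(n^a)$ converges to \textup{(1.2)}.
\end{theorem}

Each $\Phi_q$ is strictly increasing and $\Phi_q(a)\ge(q+1)a$. Hence $J$ in (1.2) is finite, and the excluded exponents can accumulate only at $0$.

\begin{proof}[Proof of \textup{(i)}]
We first show that the products discarded in Section 3.2 are negligible. Let $l_1\le\dots\le l_j$ have no cheap initial segment. Then $l_1\ge1$, and the numbers $z_t=y_{l_t}$ satisfy
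\begin{equation}
z_i-\sum_{t\le i}\Gamma(z_t)\ge a'',\qquad i=1,\dots,J. \tag{4.3}
\end{equation}
If $l_i\le M$, this is the negation of (3.7). If $l_i=M+1$, then $z_i=1$ and $\Gamma(z_i)=0$, so that (4.3) is trivial for $i=1$ and otherwise follows from the case $i-1$.

The indices $i\le J$ with $(1+2b)z_i<1$ form an initial segment, on which $\Gamma(z_i)=2bz_i$. For them (4.3) reads
\[
(1-2b)z_i\ge a''+2b\sum_{t<i}z_t.
\]
If $b\ge1/2$ there are no such indices. If $b<1/2$, induction shows that they satisfy $z_i\ge a''(1-2b)^{-i}$. Since $z+\Gamma(z)=\min\{1,(1+2b)z\}$, inequality (4.3) with $i=J$ gives in both cases
\[
\sum_{t\le J+1}z_t\ \ge\ z_J+\sum_{t\le J}z_t\ \ge\ a''+\sum_{t\le J}\min\{1,(1+2b)z_t\}\ \ge\ \Phi_J(a'').
\]
By (3.6) and (3.1),
\begin{equation}
\|D_{l_1}\cdots D_{l_j}\|_\infty\le Cn^{-b\{\Phi_J(a'')-(J+1)\eta\}}=o(n^{-1/2}). \tag{4.4}
\end{equation}

Now combine (3.5), Lemma 1, and (4.4). Conditionally on any $g_0$ satisfying (3.3), the right-hand side of (3.13) equals $\theta+(T_0-\E T_0)$ plus a remainder whose $L^2$ norm is $o(n^{-1/2})$, uniformly in $f$ and $g_0$. Since $|\theta|\le L\|\gamma\|$, the truncation does not increase the error, and the exceptional events contribute $O(n^{-2})$ to the risk. This proves (4.1).

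Finally, $h_J$ is Lipschitz. Hence $T_0-\E T_0$ differs from the average of the variables $\gamma(X_i)h_J(\varepsilon_i)$, $i>n_0$, by a centered term with variance $O(n^{-1-2\rho})$. The central limit theorem gives the asymptotic normality.
\end{proof}

\section{\textbf{Proof of the lower bound}}

We begin with three lemmas on what a state with $m$ bits can retain. In this section $\|\cdot\|_2$ is the $L^2$ norm of a random variable, and the symbols introduced in Section 3 are free again. The first lemma is a standard entropy bound; compare Barnes \emph{et al.} (2020).

\begin{lemma}
Let $U=(U_c)$ have independent, centered, real coordinates with $|U_c|\le1$. Let $S$ be any random variable with at most $2^m$ values.

\textup{(i)} We have $\sum_c\|\E(U_c|S)\|_2^2\le2m$.

\textup{(ii)} If the matrices $A(s)$ satisfy $0\le A(s)\le I$ and $\operatorname{tr}A(s)\le2m$, then $\E\,U^\top A(S)U\le8m$.
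\end{lemma}

\begin{proof}
If $\E e^{V_s}\le1$ for every $s$, then $\E V_S\le\log\sum_s\E e^{V_s}\le m$. For (i), let $u(s)=\E(U|S=s)$. By Hoeffding's lemma we may take $V_s=u(s)^\top U-|u(s)|^2/2$. For (ii), an independent standard normal vector $\xi$ gives, for fixed $A=A(s)$,
\[
\E e^{U^\top AU/4}=\E e^{\xi^\top A^{1/2}U/\sqrt2}\le\E e^{\xi^\top A\xi/4}=\det(I-A/2)^{-1/2}\le e^{m}.
\]
We may therefore take $V_s=U^\top A(s)U/4-m$.
\end{proof}

The next lemma concerns interactions between observations that fall in the same cube. Its proof follows the state one observation at a time, as Diakonikolas \emph{et al.} (2019) do for mutual information.

\begin{lemma}
Let $\mathbf X$ be divided into $k$ congruent cubes $c$, and let $k\le N\le n$. Fix $g$, numbers $|\omega_c|\le1$, and a complex function $h$ with $\E(h(Z)|X)=0$ and $|h|\le\sqrt{k/N}/\log n$. Run the recursion \textup{(2.8)} from any fixed state over at most $N$ consecutive observations, and let $S$ be the final state. With $i$ ranging over these observations, put
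\begin{equation}
W(h)=\sum_c\omega_c\Big\{\prod_{X_i\in c}(1+h(Z_i))-1-\sum_{X_i\in c}h(Z_i)\Big\}. \tag{5.1}
\end{equation}
Then $\E W(h)=0$ and $\|\E(W(h)|S)\|_2^2\le Cm$.
\end{lemma}

\begin{proof}
Number the observations from $1$. Let $W_i$ and $V_{c,i}$ be the statistic (5.1) and the product in it, computed from the first $i$ observations. Then
\[
W_i=W_{i-1}+h(Z_i)\sum_c\omega_c1\{X_i\in c\}(V_{c,i-1}-1),
\]
so that $W_i$ is centered. The state $S_i$ is a function of $(S_{i-1},Z_i)$, and the conditional expectations of the two terms given this pair are orthogonal. Hence
\begin{equation}
\|\E(W_i|S_i)\|_2^2\le\|\E(W_{i-1}|S_{i-1})\|_2^2+\frac1N\sum_c\|\E(V_{c,i-1}-1|S_{i-1})\|_2^2. \tag{5.2}
\end{equation}
It suffices to bound the last sum by $Cm$.

Write $V_c=V_{c,i-1}$ and let $p=\lceil\log n\rceil$. Since $|1+h|^2\le\exp(2\operatorname{Re}h+|h|^2)$, Hoeffding's lemma gives
\[
\E(|1+h|^{2p}|X)\le\exp(3p^2\|h\|_\infty^2)\le1+Ck/N.
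\]
Therefore $\E|V_c|^{2p}\le(1+C/N)^N\le C$, and
\[
\sum_c\E|V_c|^21\{|V_c|>e\}\le Cke^{-2(p-1)}\le C.
\]
Given the design, the $V_c$ are independent with mean $1$. Split $V_c$ according to whether $|V_c|\le e$, and center both parts conditionally on the design. The large parts contribute at most $C$ by the last display. The small parts contribute at most $Cm$ by Lemma 2(i), applied conditionally on the design to their real and imaginary parts.
\end{proof}

In the third lemma the regression function is random. The lemma bounds the information in the state about any score that has mean zero over the local value of the random parameter. The bound holds even if that parameter is revealed after the pass, and however well the full sample determines it.

\begin{lemma}
Let $\mathbf X$ be divided into $k\le n$ congruent cubes, and let $\lambda=(\lambda_c)$ be independent random variables. Let $g_\lambda(x)$ and $u_\lambda(x,y)$ depend on $\lambda$ only through the coordinate of the cube that contains $x$, and suppose that
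\[
|g_\lambda|\le(\log n)^{-4},\qquad|u_\lambda(x,y)|\le\psi(y),\qquad\int u_\lambda(x,y)\,dy=0.
\]
Given $\lambda$, let the $Z_i$ be independent with density $p_\lambda(x,y)=\psi(y-g_\lambda(x))$. With $\bar u(x,y)=\E u_\lambda(x,y)$, every recursion \textup{(2.8)} satisfies
\begin{equation}
\Big\|\E\Big(\sum_{i\le n}\frac{u_\lambda-\bar u}{p_\lambda}(Z_i)\,\Big|\,S_n,\lambda\Big)\Big\|_2^2\le C\,\frac{nm}k\log^4n. \tag{5.3}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Reduction to signs.} Take independent copies $\lambda^+,\lambda^-$ of $\lambda$ and independent fair signs $s_c$, and realize $\lambda_c$ as $\lambda_c^{s_c}$. Let $s(x)$ be the sign of the cube that contains $x$, and put $u=(u_{\lambda^+}-u_{\lambda^-})/2$. The unused copies are independent of $\lambda$ and the data, and averaging $2su$ over them gives $u_\lambda-\bar u$. By Jensen's inequality it suffices to fix $\lambda^\pm$ and to bound the conditional expectation of $\sum_i(su/p_s)(Z_i)$ given $(S_n,s)$, where $p_s=p_\lambda$. By (2.5), both $p_s/\psi$ and $\psi/p_s$ are within $(\log n)^{-3}$ of $1$.

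\emph{Reduction to one block.} Divide the sample into at most $2n/k$ consecutive blocks of length at most $k$. For a given block let $S_-$ and $S_+$ be the states before and after it. Let $\Sigma$ be the sum of $(su/p_s)(Z_i)$ over the block and $\Sigma_-$ the sum over all earlier blocks. Given $(S_-,s)$, the block is independent of the past and $\Sigma$ is centered. Thus
\[
\|\E(\Sigma_-+\Sigma|S_+,s)\|_2^2\le\|\E(\Sigma_-|S_-,s)\|_2^2+\|\E(\Sigma|S_-,S_+,s)\|_2^2,
\]
and it suffices to bound the last term by $Cm\log^4n$.

From here on indices refer to the block. Let $\mathbf Y_c$ be the vector of the $n_c$ responses in the cube $c$, and put
\[
P_c=\prod_{X_i\in c}p_s(Z_i),\qquad q_c=\prod_{X_i\in c}\psi(Y_i),\qquad
U_c=\sum_{X_i\in c}\frac{u(Z_i)}{\psi(Y_i)},\qquad \Sigma'=\sum_cs_cU_c\frac{q_c}{P_c}.
\]
Then $\Sigma'-\Sigma$ is the coefficient of $z$ in the polynomial $W(h_z)$, where $\omega_c=1$ and
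\[
h_z=z\,su/p_s+\psi/p_s-1.
\]
For $|z|=1/(4\log n)$, Lemma 3 applies with $N=k$, conditionally on $(S_-,s)$. Cauchy's formula for the coefficient gives
\begin{equation}
\|\E(\Sigma'-\Sigma|S_-,S_+,s)\|_2^2\le Cm\log^2n. \tag{5.4}
\end{equation}

\emph{Separation of the signs from the data.} It remains to treat $\Sigma'$. We have $|\Sigma'|\le\sum_cn_c2^{n_c}$, and $n_c$ is binomial with mean at most $1$, so that $\E(\Sigma')^4\le Ck^4$. The event $\max_cn_c>\log^2n$ has probability at most $k/\lfloor\log^2n\rfloor!$ and therefore contributes $o(1)$ to $\E(\Sigma')^2$. The design of the block is independent of $(S_-,s)$. We condition on a design outside this event. Then $|U_c|\le\log^2n$ and $P_c\ge q_c/2$.

The responses can now be generated as follows. Choose a set $H$ of cubes by independent tosses of a fair coin. Draw $\mathbf Y_c$ from the density $q_c$ if $c\in H$, and from $2P_c-q_c$ otherwise. (Hadar \emph{et al.} (2019) use common randomness in a similar way to pass from correlated to independent inputs.) Given $S_-$, $s$, and the responses, the probability that $c\in H$ is $q_c/(2P_c)$. Hence $\Sigma'$ is the conditional expectation of $2\sum_{c\in H}s_cU_c$ given these variables.

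Let $\Omega=(H,(\mathbf Y_c)_{c\notin H})$. Given $(S_-,\Omega)$, the vectors $\mathbf Y_c$, $c\in H$, are independent of each other and of $s$, and they determine $S_+$. The corresponding $U_c$ are centered. Put $\mu_c=\E(U_c|S_-,S_+,\Omega)$ for $c\in H$ and
\[
A=(\log n)^{-4}\,\E(\mu\mu^\top|S_-,\Omega).
\]
Jensen's inequality and this conditional independence yield
\begin{equation}
\|\E(\Sigma'|S_-,S_+,s)\|_2^2\le4\,\E\Big(\sum_{c\in H}s_c\mu_c\Big)^2=4(\log n)^4\,\E\,s_H^\top As_H. \tag{5.5}
\end{equation}
Conditional expectation decreases the covariance matrix, so $0\le A\le I$. By Lemma 2(i) we have $\operatorname{tr}A\le2m$. Given $\Omega$ alone, the signs $s_H$ are still independent and fair, and $A$ is a function of $S_-$. Lemma 2(ii) therefore bounds the last expectation in (5.5) by $8m$. Together with (5.4) this proves the lemma.
\end{proof}

\begin{proof}[Proof of part \textup{(ii)} of the Theorem]
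By subtracting $g_*(X_i)$ from $Y_i$ we may assume that $g_*=0$.

For $J=1$ consider the submodel $g=th$, with $h\in C_c^\infty((0,1)^d)$, and a smooth prior for $t$ on a small interval with finite Fisher information $I_0$. The van Trees inequality (Gill \& Levit (1995)) bounds the Bayes risk from below by $\langle\gamma,h\rangle^2/(nI(\psi)\|h\|^2+I_0)$. Letting first $n\to\infty$ and then $h\to\gamma$ gives (4.2).

Now let $J\ge2$ and $\Phi_{J-1}(a)<1/(2b)$, which forces $b<1/2$. Put $m=n^a$. Suppose that along a subsequence there are estimators (2.8) with
\begin{equation}
\sup_f\,n\,\E_f(T-\theta)^2\le V<\infty. \tag{5.6}
\end{equation}
We have to show that $V\ge B_J\|\gamma\|^2$.
\medskip

\emph{Step 1. The scales.}
Choose $a'\in(a,1)$ with $\Phi_{J-1}(a')<1/(2b)$, and put $x_l=a'(1-2b)^{-l}$ for $l\ge0$. Let $r$ be the number of $l\in\{1,\dots,J-1\}$ with $(1+2b)x_l<1$, and set
\[
s=J-r\ge1,\qquad x_*=1-(1-x_r)/s\in[x_r,1).
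\]
For $l\in\{0,\dots,r,*\}$ let $k_l$ be the largest power of $2^d$ not exceeding $n^{x_l}$, and divide $\mathbf X$ into $k_l$ dyadic cubes. These partitions are nested and level $*$ is the finest. Put $\delta_l=\kappa k_l^{-b}$, with a small constant $\kappa$, and let $\Delta_l=\delta_1\cdots\delta_l$, $\Delta_0=1$.

We have $x_l-2b(x_1+\dots+x_l)=a'$, and consequently $x_1+\dots+x_r+sx_*=\Phi_{J-1}(a')$. It follows that
\begin{equation}
k_l\Delta_l^2\asymp n^{a'}\quad(0\le l\le r),\qquad
\frac{(n/k_*)^s}{n\Delta_r^2}\asymp n^{-a'},\qquad
\sqrt n\,\Delta_r\delta_*^s\to\infty. \tag{5.7}
\end{equation}

\emph{Step 2. A family of priors.}
Fix $\eta>0$ and $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$, such that $\chi=1$ outside a set of measure $\eta$. Let $\chi_l$ consist of a rescaled copy of $\chi$ in each cube of level $l$. Consider
\begin{equation}
g=\sum_{l=1}^r\delta_l\zeta_l\chi_l+\alpha\chi_*. \tag{5.8}
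\end{equation}
Here $\zeta_l$ has a constant value $\pm1$ on each cube of level $l$, and $\alpha$ has a constant value $\alpha_c\in[-\delta_*,\delta_*]$ on each cube $c$ of level $*$. If $\kappa$ is small enough, all these functions belong to $K\mathcal F$ by (2.3). They satisfy $\|g\|_\infty\le Cn^{-ba'}$.

Fix a nonzero dyadic step function $w$, and recall the coefficients $c_j$ of $h_J$. For $1\le j\le J$ put
\[
i_j=\min\{j-1,r\},\qquad v_j=j-i_j\in\{1,\dots,s\},\qquad
w_j=c_j\,w\,\zeta_1\cdots\zeta_{i_j}/\Delta_{i_j}.
\]
The function $w_j$ has a constant value $w_{j,c}$ on each cube $c$ of level $*$, and $|w_j|\le C/\Delta_r$.

Let $\pi_0$ be the uniform density on $[-\delta_*,\delta_*]$. Let $\pi$ be a fixed density in $C_c^\infty((-1,1))$, rescaled to this interval. Take all signs independent and fair. Given the signs, let the $\alpha_c$ be independent with densities
\begin{equation}
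\pi_{\tau,c}=\pi_0+\tau\sum_{j=1}^J(-1)^{v_j}w_{j,c}\,\pi^{(v_j)},\qquad
0\le\tau\le\tau_n=\kappa'\Delta_r\delta_*^s. \tag{5.9}
\end{equation}
For a small enough constant $\kappa'$ these are probability densities with $\pi_{\tau,c}\ge\pi_0/2$.

By (5.6) the bias $F=\E_gT-\theta$ is at most $\sqrt{V/n}$ in absolute value. Its prior mean is a polynomial in $\tau$. By the mean value theorem there is a $\tau\in(0,\tau_n)$ at which the derivative of this polynomial is at most $2\sqrt{V/n}/\tau_n$ in absolute value, and this tends to $0$ by (5.7). From now on $\E$ refers to the prior with this $\tau$. Write $\partial_c=\partial/\partial\alpha_c$. Integration by parts in the expression for the derivative gives
\begin{equation}
\E\sum_{j=1}^J\sum_c\rho_c\,w_{j,c}\,\partial_c^{v_j}F\to0,\qquad
\rho_c=\frac{\pi(\alpha_c)}{\pi_{\tau,c}(\alpha_c)}. \tag{5.10}
\end{equation}
The weights $\rho_c$ are bounded and have mean $1$ given the signs. The functional $\theta$ is linear in $\alpha$, and $\E w_{j,c}=0$ whenever $i_j\ge1$. Thus $\theta$ contributes to (5.10) only through $j=1$, and
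\begin{equation}
\E\sum_{j=1}^J\sum_c\rho_c\,w_{j,c}\,\partial_c^{v_j}\E_gT=B_J\int\gamma w\chi_*+o(1). \tag{5.11}
\end{equation}

\emph{Step 3. Removal of the interactions.}
Fix $g$ and $v=v_j$, and let
\[
h_z(x,y)=\sum_{t=1}^v\frac{z^t}{t!}\,\chi_*^t(x)\,\Lambda_t(y-g(x)).
\]
Since $T$ takes finitely many values, (2.4) allows us to differentiate the likelihood under the integral. This shows that $\partial_c^v\E_gT$ is $v!$ times the coefficient of $z^v$ in $\E_g\,T\prod_{X_i\in c}(1+h_z(Z_i))$.

Apply Lemma 3 with $N=n$, $k=k_*$, and $\omega_c=\Delta_r\rho_cw_{j,c}/C$, on the circle $|z|=\sqrt{k_*/n}/(C\log n)$. By (5.6) we obtain $|\E_gTW(h_z)|\le C\sqrt{m/n}$. By Cauchy's formula, replacing each product by $\sum_{X_i\in c}h_z(Z_i)$ therefore changes the left side of (5.11) by at most
\[
\frac C{\Delta_r}\sqrt{\frac mn}\,\Big(\frac n{k_*}\Big)^{s/2}\log^sn\le Cn^{(a-a')/2}\log^sn\to0.
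\]

For a function $u(x,y)$ with $\int u\,dy=0$, which may depend on the signs and on $\alpha$, define
\[
\mathcal R(u)=\E\Big\{(T-\theta)\sum_{i\le n}\frac{u(Z_i)}{\psi(Y_i-g(X_i))}\Big\}.
\]
With $\rho(x)=\rho_c$ for $x\in c$, we have proved that
\begin{equation}
\mathcal R(u_*)=B_J\int\gamma w\chi_*+o(1),\qquad
u_*=\sum_{j=1}^J\rho\,w_j\,\chi_*^{v_j}\,(\Lambda_{v_j}\psi)(y-g). \tag{5.12}
\end{equation}

\emph{Step 4. Averaging over one scale at a time.}
The mean of $u_*$ given the signs is
\[
u_r=\sum_{j=1}^Jw_j\,\chi_*^{v_j}\int(\Lambda_{v_j}\psi)\Big(y-\sum_{l=1}^r\delta_l\zeta_l\chi_l-t\chi_*\Big)\pi(t)\,dt.
\]
For $l=r,\dots,1$ let $u_{l-1}$ be the average of $u_l$ over $\zeta_l$. For any smooth $G$,
\[
\frac12\sum_{\zeta=\pm1}\zeta\,G(y-\zeta\delta)=-\frac\delta2\int_{-1}^1G'(y-t\delta)\,dt.
\]
If $l\le i_j$, averaging over $\zeta_l$ thus multiplies the $j$th term by $\delta_l\chi_l$ and, by (2.5), raises the index of $\Lambda$ by one. If $l>i_j$, it only averages over a shift. It follows that
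\begin{equation}
|u_*|\le C\psi/\Delta_r,\qquad |u_l|\le C\psi/\Delta_l\quad(0\le l\le r), \tag{5.13}
\end{equation}
and, since $i_j+v_j=j$ and all shifts tend to $0$, that uniformly in $(x,y)$
\begin{equation}
\frac{u_0(x,y)}{\psi(y)}=w(x)\sum_{j=1}^Jc_j\,(\chi_1\cdots\chi_{i_j}\chi_*^{v_j})(x)\,\Lambda_j(y)+o(1). \tag{5.14}
\end{equation}

Apply Lemma 4 with $\lambda=\alpha$, conditionally on the signs. The variable $T-\theta$ is a function of $S_n$, $\alpha$, and the signs. Hence (5.6), (5.13), and the Schwarz inequality give
\begin{equation}
|\mathcal R(u_*)-\mathcal R(u_r)|\le C\sqrt{\frac m{k_*\Delta_r^2}}\,\log^2n. \tag{5.15}
\end{equation}
To treat a level $l\le r$, write $\alpha_c$ as the $\xi_c$-quantile of $\pi_{\tau,c}$, where the $\xi_c$ are independent uniform variables, independent of the signs. The density $\pi_{\tau,c}$ involves only the signs of cubes that contain $c$. Given the $\xi_c$ and the signs of the other levels, the values of $\zeta_l$ are independent and fair, and $g(x)$ and $u_l(x,y)$ depend on them only through $\zeta_l(x)$. Lemma 4 applies again and yields
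\begin{equation}
|\mathcal R(u_l)-\mathcal R(u_{l-1})|\le C\sqrt{\frac m{k_l\Delta_l^2}}\,\log^2n,\qquad1\le l\le r. \tag{5.16}
\end{equation}
By (5.7) and $k_*\ge k_r$, the bounds (5.15) and (5.16) tend to $0$. Therefore
\begin{equation}
\mathcal R(u_0)=B_J\int\gamma w\chi_*+o(1). \tag{5.17}
\end{equation}

\emph{Step 5. Conclusion.}
Given $g$, the summands in $\mathcal R(u_0)$ are independent and centered. Outside a set of $x$ of measure at most $J\eta$, the right side of (5.14) is $w(x)h_J(y)+o(1)$. The Schwarz inequality, (5.6), and (2.5) now show that
\[
\mathcal R(u_0)^2\le V\{B_J\|w\|^2+C_w\eta+o(1)\},
\]
where $C_w$ does not depend on $\eta$ or $\chi$. Also $|\int\gamma w(1-\chi_*)|\le C_w\sqrt\eta$. Insert (5.17) and let first $n\to\infty$ and then $\eta\to0$. We find
\[
B_J^2\langle\gamma,w\rangle^2\le VB_J\|w\|^2.
\]
Letting $w\to\gamma$ in $L^2$ gives $V\ge B_J\|\gamma\|^2$.
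\end{proof}

\section{\textbf{The memory needed for asymptotic efficiency}}

We say that AE estimation is possible with $m_n$ bits if $R_n(m_n)\to\|\gamma\|^2/I(\psi)$. To decide when this happens, we need to know where the sequence $B_J$ first increases.

By (2.7), $B_2=B_1$ if and only if $\E\Lambda_1(\varepsilon)\Lambda_2(\varepsilon)=0$. Integration by parts shows that this expectation equals $\frac12\E\Lambda_1^3(\varepsilon)$.

For the logistic density $\psi(y)=e^{-y}/(1+e^{-y})^2$, the example of Klaassen \emph{et al.} (2002), all the bounds can be computed. The variable $U=\Lambda_1(\varepsilon)=\tanh(\varepsilon/2)$ is uniform on $(-1,1)$. The recursion $\Lambda_{j+1}=\Lambda_1\Lambda_j-\Lambda_j'$ shows that $\Lambda_j$ is a polynomial in $U$ of degree exactly $j$. Hence (2.4) holds, and $\Lambda_1,\dots,\Lambda_J$ span the same space as the Legendre polynomials $P_1,\dots,P_J$. We have $\varepsilon=\log\{(1+U)/(1-U)\}$ and $j(j+1)P_j=-((1-u^2)P_j')'$, so that
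\[
\E\,\varepsilon P_j(U)=\frac{1-(-1)^j}{j(j+1)},\qquad\E P_j^2(U)=\frac1{2j+1}.
\]
The Legendre polynomials being complete, it follows that
\begin{equation}
B_J=\sum_{j\le J,\ j\text{ odd}}\frac{4(2j+1)}{j^2(j+1)^2}\ \uparrow\ \sigma^2=\frac{\pi^2}3. \tag{6.1}
\end{equation}

\begin{corollary}
Assume \textup{(2.1)--(2.4)}. If $\beta\ge d/2$, then AE estimation is possible with $n^a$ bits for every $0<a<1$. In each of the following cases it is possible for $a^*<a<1$ and impossible for $0<a<a^*$.

\textup{(i)} If $\E\Lambda_1^3(\varepsilon)\ne0$ and $d/4<\beta<d/2$, with $a^*=1/(2b)-1$.

\textup{(ii)} If $\psi$ is logistic and $d/6<\beta<d/2$, with
\begin{equation}
a^*=\max\Big\{\frac{(1-2b)^2}{4b},\ \frac1{2b}-2\Big\}. \tag{6.2}
\end{equation}
\end{corollary}

\begin{proof}
For $b\ge1/2$ we have $\Phi_1(a)=a+1>1/(2b)$. In case (i) we have $B_1<B_2$, and in case (ii) $B_1=B_2<B_3$. By the Theorem, $a^*$ solves $\Phi_1(a)=1/(2b)$ in the first case and $\Phi_2(a)=1/(2b)$ in the second. The stated values follow from
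\[
\Phi_1(a)=\min\Big\{a+1,\frac{2a}{1-2b}\Big\},\qquad
\Phi_2(a)=\min\Big\{a+2,\frac{2a}{1-2b}+1,\frac{(3-2b)a}{(1-2b)^2}\Big\}.\qedhere
\]
\end{proof}

\begin{corollary}
Assume \textup{(2.1)--(2.4)}, $\beta<d/2$, and $m_n=n^{o(1)}$. Then
\begin{equation}
\liminf_{n\to\infty}R_n(m_n)\ge\|\gamma\|^2\sup_JB_J. \tag{6.3}
\end{equation}
If moreover $\psi$ is logistic and $m_n\ge\log^3n$, then $R_n(m_n)\to\sigma^2\|\gamma\|^2$.
\end{corollary}

\begin{proof}
For $b<1/2$ and fixed $q$ we have $\Phi_q(a)\to0$ as $a\downarrow0$. Thus (6.3) follows from (4.2). In the logistic case its right side is $\sigma^2\|\gamma\|^2$ by (6.1).

For the converse use (3.4) with $h_J$ replaced by the identity function, and with $g_0$ computed on $k_0\asymp\log n$ cubes from responses truncated at $n^{1/4}$. Given $g_0$, this estimator is unbiased, with variance at most $(\sigma^2+\|g-g_0\|_\infty^2)\|\gamma\|^2/(n-n_0)$. As in Section 3.1, $\|g-g_0\|_\infty=o(1)$ with probability $1-O(n^{-2})$. Truncation and rounding as in Section 3.4 give an estimator with $O(\log^2n)$ bits.
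\end{proof}

The estimator in the last proof is the usual average, applied to residuals. It makes no use of $\psi$. For logistic errors and $\beta<d/2$, knowledge of the error density therefore lowers the limiting minimax risk only if polynomial memory is available.

\section{\textbf{Some comments on the conditions and on the scope}}

\textbf{7.1. The conditions.}
The operator enters only through (2.2) and (2.3). Condition (2.3) holds for $K=I$ and a H\"older ball $\mathcal F$. It also holds for periodic deconvolution with $K=(I-\nabla^2)^{-t/2}$ and a periodic H\"older ball of order $s$, provided that $s$ and $s+t$ are not integers. In that case $\beta=s+t$, so that stronger smoothing lowers the memory thresholds. For the cable of Klaassen \emph{et al.} (2002) with loads $|f|\le1$, we have $\beta=2$ and $d=1$. Every functional (2.2) can then be estimated efficiently with $n^a$ bits, for any $a>0$. The total weight is not of the form (2.2) and is not covered.

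Besides the logistic density, (2.4) admits the Student densities with more than two degrees of freedom. It also admits the centered versions of the densities proportional to $e^{py}/(1+e^y)^{p+q}$, $p,q>0$. For these $\Lambda_1(\varepsilon)$ is an affine function of a Beta$(p,q)$ variable, so that Corollary 1(i) applies when $p\ne q$. The normal density does not satisfy (2.4), but for it the estimator in the proof of Corollary 2 is already AE.
\medskip

\textbf{7.2. The scope.}
The lower bound restricts only the number of states carried from one observation to the next. It places no limit on the computation within a step. It also remains valid if all maps in (2.8) have free access to an independent random seed, since $T$ may be taken bounded and Lemmas 3 and 4 hold conditionally on the seed.

At an exponent with $\Phi_q(a)=1/(2b)$ the Theorem only places the limit points of $R_n(n^a)$ between $B_q\|\gamma\|^2$ and $B_{q+1}\|\gamma\|^2$. We have not determined the behavior within these transitions. The estimator uses the values of $n$, $\beta$, and $L$, and the density $\psi$. Adaptation to unknown $\beta$ or $\psi$, and several passes over the data, are not treated here.

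\end{document}
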